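# Dissipative Control of General Linear Time-Delay Systems: A Short Proof via Orthogonal Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Zheng, Wang and Xiao showed that a set of strict matrix inequalities guarantees dissipativity and exponential stability of a linear time-invariant delay system under static state feedback. The system may have finitely many pointwise delays and distributed delays with square-integrable kernels, and the supply rate is quadratic with a negative semidefinite output block. Their proof applies a least-squares integral inequality three times and then invokes a Krasovskiĭ stability theorem for Carathéodory solutions, both taken from earlier papers. We prove the same theorem under the same hypotheses from the Pythagorean identity and one integration by parts. When the projection residual is kept, the Krasovskiĭ functional and its dissipation become explicit sums of nonnegative terms, and exponential decay follows from a scalar differential inequality. No stability theorem is needed. The proof also gives a decay estimate in terms of the largest delay and the condition number of the matrix inequalities.

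## 1. Introduction and Review

Stability analysis of time-delay systems by functionals goes back to Krasovskiĭ; see [1] for the general theory. Such a functional can also serve as a storage function in the sense of Willems [2]. For a linear time-delay system (LTDS) with a distributed delay (DD)

$$\int_{-r}^{0}\widetilde A(\tau)\,x(t+\tau)\,\mathrm d\tau,\qquad r>0,$$

the aim is to certify both stability and dissipativity by finitely many matrix inequalities. Four lines of work bear on the proof of such certificates.

**Integral Inequalities/Projection Methods:** Seuret and Gouaisbaut [3] obtained a hierarchy of stability conditions from Bessel's inequality for Legendre polynomials, and Seuret, Gouaisbaut and Ariba [4] treated DDs by polynomial approximation of the kernel. Feng and coauthors allowed more general functions and included the approximation error in the inequality [5, 6]. Recently, El Haskouki and Gernandt [7] used Bessel–Legendre inequalities to prove dissipativity for systems with several pointwise delays. Each of these inequalities amounts to dropping the residual of an orthogonal projection.

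**Pointwise Dissipation/Stability Theorems:** Once the residual is dropped, one typically arrives at $\dot{\mathsf v}\le-\epsilon\|x(t)\|^2$ for a Krasovskiĭ functional (KF) $\mathsf v$. Since $\|x(t)\|^2$ does not dominate $\mathsf v$, exponential stability then requires a separate theorem. Stability under this kind of dissipation is a subject of its own [8, 9].

**Energy Estimates/Coupled Equations:** For an ordinary differential equation coupled to a transport equation, Safi, Baudouin and Seuret [10] prove exponential stability by enriching the energy with Legendre projections; see also [11] for the heat equation. The idea of comparing both the functional and its derivative with the energy comes from this line of work, which is the closest to ours in method.

**Kronecker-Seuret Decomposition/General Kernels:** Feng, Xiao and Wang [12] introduced the Kronecker-Seuret decomposition (KSD) to handle arbitrary square-integrable kernels. Feng, Zheng, Wang and Xiao used it to obtain the dissipative state feedback theorem [13, Theorem 1]. The only earlier proof of that theorem known to us is [13, Appendix C], to which the short version [14] also refers. It depends on a weighted integral inequality [13, Lemma 4] and a stability criterion [13, Lemma 1], whose proofs are delegated to earlier papers.

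In this paper we prove [13, Theorem 1] in full without either lemma. The theorem, its matrices and the KF belong to the authors of [13], and the two identities we use are classical. Our contribution is the shorter argument. The assumed definite matrices are exactly the coefficients in the two identities (B.1) and (B.4), and every conclusion is read off from these.

Section 2 shows the idea on a scalar equation and fixes the KSD data. Section 3 describes the system, Section 4 states the results, and Section 5 compares the two proofs. The complete proof of the main theorem occupies Appendices A and B. Appendix C derives the convex synthesis condition of [13] from it.

**Notation.** $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices, and $\mathsf{Sy}(X)=X+X^\top$. The symbols $\mathsf{col}$ and $\mathsf{row}$ denote vertical and horizontal concatenation, $\oplus$ and $\mathsf{diag}$ denote block-diagonal sums, and $\otimes$ is the Kronecker product. A star marks a block determined by symmetry, and $\mathsf O$ is a zero matrix. Blocks of dimension zero are omitted. Unless stated otherwise, $i$ runs over $1,\dots,\nu$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean, $\mathcal L^2$ and uniform norms. Functions in $\mathcal W^{1,2}$ are identified with their absolutely continuous representatives. A vector function $b$ is *orthonormal* on $\mathcal I$ if $\int_{\mathcal I}bb^\top=I$.

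**Acronyms:** CLS, closed-loop system; DD, distributed delay; KF, Krasovskiĭ functional; KSD, Kronecker-Seuret decomposition; LTDS, linear time-delay system.

## 2. Motivating Example and the KSD Data

### 2.1. Motivating Example

Let $k\in\mathcal L^2([-1,0];\mathbb R)$ with $\|k\|_2=1$, write $x_t(\tau)=x(t+\tau)$, and consider

$$\dot x=-2x+\xi,\qquad \xi=\int_{-1}^0k\,x_t\,\mathrm d\tau,\qquad \mathsf v=x^2+2\int_{-1}^0(\tau+1)\,x_t^2\,\mathrm d\tau .$$

Then $\dot{\mathsf v}=-2x^2+2x\xi-2\|x_t\|_2^2$. The usual step replaces $\|x_t\|_2^2$ by its lower bound $\xi^2$. The resulting bound on $\dot{\mathsf v}$ vanishes whenever $x(t)=\xi(t)=0$, even if $\mathsf v>0$, so it gives no decay rate directly.

Instead, keep the residual $\rho=x_t-\xi k$. Since $\|x_t\|_2^2=\xi^2+\|\rho\|_2^2$,

$$\dot{\mathsf v}=-(x-\xi)^2-\|\rho\|_2^2-\big(x^2+\|x_t\|_2^2\big)\le-\tfrac12\mathsf v .$$

Hence $\mathsf v$, and with it $x^2$, decays exponentially. The general proof follows the same pattern.

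### 2.2. The KSD in Orthonormal Form

Fix $0=r_0<r_1<\dots<r_\nu=r$, and put $\mathcal J=[-r,0]$ and $\mathcal I_i=[-r_i,-r_{i-1}]$. The KSD data of [12, 13] are functions

$$f_i\in\mathcal W^{1,2}(\mathcal I_i;\mathbb R^{d_i}),\qquad \varphi_i\in\mathcal L^2(\mathcal I_i;\mathbb R^{\delta_i}),\qquad \phi_i\in\mathcal L^2(\mathcal I_i;\mathbb R^{\mu_i}),$$

with $d_i\ge1$ and $\delta_i,\mu_i\ge0$, and constant matrices $M_i$, such that

$$h_i=\begin{bmatrix}\varphi_i\\ f_i\end{bmatrix},\qquad g_i=\begin{bmatrix}\phi_i\\ h_i\end{bmatrix},\qquad f_i'=M_ih_i,\qquad \int_{\mathcal I_i}g_ig_i^\top\succ0. \tag{1}$$

Let $\varkappa_i=d_i+\delta_i$ and $\kappa_i=\varkappa_i+\mu_i$. Denote the sums of these dimensions over $i$ by $d,\varkappa,\mu,\kappa$, and put $\beta=1+\nu+\kappa$.

Define

$$\mathfrak H_i=\int_{\mathcal I_i}h_ih_i^\top,\qquad \Gamma_i=\int_{\mathcal I_i}\phi_ih_i^\top,\qquad \varepsilon_i=\phi_i-\Gamma_i\mathfrak H_i^{-1}h_i .$$

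By (1), each of $f_i,h_i,\varepsilon_i$ has linearly independent entries. Their Gram matrices therefore have Cholesky factorizations $LL^\top$ with invertible factors $L_{f_i},L_{h_i},L_{\varepsilon_i}$. Set

$$\bar f_i=L_{f_i}^{-1}f_i,\qquad \bar h_i=L_{h_i}^{-1}h_i,\qquad \bar\varepsilon_i=L_{\varepsilon_i}^{-1}\varepsilon_i .$$

These three functions are orthonormal on $\mathcal I_i$. So is $\mathsf{col}(\bar h_i,\bar\varepsilon_i)$, because $\int_{\mathcal I_i}\varepsilon_ih_i^\top=\Gamma_i-\Gamma_i=\mathsf O$. The definitions also give

$$g_i=T_i\bar h_i+\widetilde T_i\bar\varepsilon_i,\qquad \bar f_i=U_i\bar h_i,\qquad \bar f_i'=\bar M_i\bar h_i, \tag{2}$$

where

$$T_i=\begin{bmatrix}\Gamma_iL_{h_i}^{-\top}\\ L_{h_i}\end{bmatrix},\quad \widetilde T_i=\begin{bmatrix}L_{\varepsilon_i}\\ \mathsf O_{\varkappa_i,\mu_i}\end{bmatrix},\quad U_i=L_{f_i}^{-1}\begin{bmatrix}\mathsf O_{d_i,\delta_i}&I_{d_i}\end{bmatrix}L_{h_i},\quad \bar M_i=L_{f_i}^{-1}M_iL_{h_i}.$$

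## 3. Problem Formulation

### 3.1. Open-Loop System

Consider the LTDS

$$\begin{aligned}\begin{bmatrix}\dot x(t)\\ z(t)\end{bmatrix}={}&\sum_{i=0}^{\nu}\begin{bmatrix}A_i&B_i\\ C_i&\mathfrak B_i\end{bmatrix}\begin{bmatrix}x(t-r_i)\\ u(t-r_i)\end{bmatrix}+\begin{bmatrix}D_1\\ D_2\end{bmatrix}w(t)\\ &+\sum_{i=1}^{\nu}\int_{\mathcal I_i}\begin{bmatrix}\widehat A_i&\widehat B_i\\ \widehat C_i&\widehat{\mathfrak B}_i\end{bmatrix}\begin{bmatrix}g_i(\tau)\otimes x(t+\tau)\\ g_i(\tau)\otimes u(t+\tau)\end{bmatrix}\mathrm d\tau\end{aligned} \tag{3}$$

with constant matrices. Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^p$, $z(t)\in\mathbb R^m$, $w\in\mathcal L^2([t_0,\infty);\mathbb R^q)$ and $x_{t_0}=\psi\in\mathcal C(\mathcal J;\mathbb R^n)$.

As observed in [12, 13], this form covers all square-integrable DD kernels. Indeed, start from any $f_i$ with independent entries. Extend them by $\varphi_i$ to a basis of the span of the entries of $f_i$ and $f_i'$, and then extend by $\phi_i$ until every kernel entry lies in the span.

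### 3.2. Closed-Loop System

Let $u=Kx$ with $K\in\mathbb R^{p\times n}$, and define

$$\xi_i(t)=\int_{\mathcal I_i}\bar h_i\otimes x_t,\qquad e_i(t)=\int_{\mathcal I_i}\bar\varepsilon_i\otimes x_t,$$

$$\vartheta=\mathsf{col}\big(x(t),x(t-r_1),\dots,x(t-r_\nu),\ \xi_1,\dots,\xi_\nu,\ e_1,\dots,e_\nu,\ w\big)\in\mathbb R^{\beta n+q}.$$

By (2), $\int_{\mathcal I_i}g_i\otimes Fx_t=(T_i\otimes F)\xi_i+(\widetilde T_i\otimes F)e_i$ for $F=I_n$ and for $F=K$. The closed-loop system (CLS) is therefore exactly

$$\dot x=\Omega\vartheta,\qquad z=\Sigma\vartheta,\qquad \begin{bmatrix}\Omega\\ \Sigma\end{bmatrix}=\begin{bmatrix}\mathbf A\\ \mathbf C\end{bmatrix}+\begin{bmatrix}\mathbf B_1\\ \mathbf B_2\end{bmatrix}\big[(I_\beta\otimes K)\oplus\mathsf O_q\big], \tag{4}$$

where

$$\begin{aligned}\mathbf A&=\begin{bmatrix}A_0\ \cdots\ A_\nu&\mathsf{row}_i\,\widehat A_i(T_i\otimes I_n)&\mathsf{row}_i\,\widehat A_i(\widetilde T_i\otimes I_n)&D_1\end{bmatrix},\\ \mathbf B_1&=\begin{bmatrix}B_0\ \cdots\ B_\nu&\mathsf{row}_i\,\widehat B_i(T_i\otimes I_p)&\mathsf{row}_i\,\widehat B_i(\widetilde T_i\otimes I_p)&\mathsf O_{n,q}\end{bmatrix}.\end{aligned}$$

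The matrices $\mathbf C$ and $\mathbf B_2$ are formed in the same way from $(C_i,\widehat C_i,D_2)$ and $(\mathfrak B_i,\widehat{\mathfrak B}_i,\mathsf O_{m,q})$.

Solutions are understood in the Carathéodory sense [1]. They are continuous on $[t_0-r,\infty)$, locally absolutely continuous on $[t_0,\infty)$, and satisfy (4) for almost all $t\ge t_0$.

## 4. Dissipative State Feedback

### 4.1. Stability and Dissipativity

We use the supply rate of [13],

$$\mathsf s(z,w)=z^\top\widetilde J^\top J_1^{-1}\widetilde Jz+2z^\top J_2w+w^\top J_3w, \tag{5}$$

where $J_1\in\mathbb S^m$, $J_1\prec0$, $\widetilde J\in\mathbb R^{m\times m}$, $J_2\in\mathbb R^{m\times q}$ and $J_3\in\mathbb S^q$.

**Definition 1.** The CLS (4) is *dissipative* if there is a continuously differentiable functional $\mathsf v:\mathcal C(\mathcal J;\mathbb R^n)\to[0,\infty)$ such that, along every solution, $t\mapsto\mathsf v(x_t)$ is locally absolutely continuous and $\frac{\mathrm d}{\mathrm dt}\mathsf v(x_t)\le\mathsf s(z(t),w(t))$ for almost all $t\ge t_0$. Its origin is *exponentially stable* if there are $a_1,a_2>0$ such that every solution with $w\equiv0$ satisfies $\|x_t\|_\infty\le a_1\mathrm e^{-a_2(t-t_0)}\|\psi\|_\infty$ for $t\ge t_0$.

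### 4.2. Main Results

The unknowns are $K$, the matrices $Q_i,R_i\in\mathbb S^n$, and

$$P=\begin{bmatrix}P_1&P_2\\ *&P_3\end{bmatrix},\qquad P_1\in\mathbb S^n,\quad P_2\in\mathbb R^{n\times dn},\quad P_3\in\mathbb S^{dn}.$$

They contain $pn+\nu n(n+1)+\frac12(n+dn)(n+dn+1)$ scalar variables. Following [13], define

$$S=\begin{bmatrix}I_n&\mathsf O_{n,\nu n}&\mathsf O_{n,\varkappa n}&\mathsf O_{n,\mu n+q}\\ \mathsf O_{dn,n}&\mathsf O_{dn,\nu n}&(\mathsf{diag}_i\,U_i)\otimes I_n&\mathsf O_{dn,\mu n+q}\end{bmatrix}, \tag{6a}$$

$$\begin{aligned}\mathbf M&=\begin{bmatrix}\mathsf{diag}_i\,\bar f_i(-r_{i-1})&\mathsf O_{d,1}&\mathsf O_{d,\varkappa}\end{bmatrix}-\begin{bmatrix}\mathsf O_{d,1}&\mathsf{diag}_i\,\bar f_i(-r_i)&\mathsf{diag}_i\,\bar M_i\end{bmatrix},\\ \widehat M&=\begin{bmatrix}\mathbf M\otimes I_n&\mathsf O_{dn,\mu n+q}\end{bmatrix},\end{aligned} \tag{6b}$$

$$\begin{aligned}\Xi={}&\big[\mathsf{diag}_i\big(Q_i+(r_i-r_{i-1})R_i\big)\oplus\mathsf O_{n+\kappa n+q}\big]\\ &-\big[\mathsf O_n\oplus\mathsf{diag}_i\,Q_i\oplus\mathsf{diag}_i(I_{\varkappa_i}\otimes R_i)\oplus\mathsf{diag}_i(I_{\mu_i}\otimes R_i)\oplus J_3\big],\end{aligned} \tag{6c}$$

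$$\Psi=\mathsf{Sy}\left(S^\top P\begin{bmatrix}\Omega\\ \widehat M\end{bmatrix}-\begin{bmatrix}\mathsf O_{\beta n,m}\\ J_2^\top\end{bmatrix}\Sigma\right)+\Xi. \tag{6d}$$

The KF of [13] is

$$\mathsf v(\psi)=\eta^\top P\eta+\sum_i\int_{\mathcal I_i}\psi^\top\big[Q_i+(\tau+r_i)R_i\big]\psi\,\mathrm d\tau, \tag{7}$$

where $\eta=\mathsf{col}(\psi(0),\mathfrak z_1,\dots,\mathfrak z_\nu)$ and $\mathfrak z_i=\int_{\mathcal I_i}\bar f_i\otimes\psi$. We compare it with the energy

$$E(\psi)=\|\psi(0)\|^2+\|\psi\|_2^2 .$$

**Theorem 1.** *Let the KSD data (1) and the supply rate (5) be given. Suppose that $K,P,Q_i,R_i$ satisfy*

$$\mathcal P:=P+\big[\mathsf O_n\oplus\mathsf{diag}_i(I_{d_i}\otimes Q_i)\big]\succ0, \tag{8a}$$

$$\mathbf Q:=\mathsf{diag}_i\,Q_i\succ0,\qquad \mathbf R:=\mathsf{diag}_i\,R_i\succ0, \tag{8b}$$

$$\mathcal N:=\begin{bmatrix}\Psi&\Sigma^\top\widetilde J^\top\\ *&J_1\end{bmatrix}\prec0. \tag{8c}$$

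*Then the CLS (4) is dissipative with storage functional (7), and its origin is exponentially stable.*

*Moreover, let $\underline\lambda$ and $\overline\lambda$ be the smallest and largest eigenvalues of $\mathcal P\oplus\mathbf Q\oplus\mathbf R\oplus(-\mathcal N)$, and put $c=(1+r)\overline\lambda/\underline\lambda$. Every solution with $w\equiv0$ satisfies*

$$E(x_t)\le c\,\mathrm e^{-(t-t_0)/c}E(\psi),\qquad t\ge t_0. \tag{9}$$

The proof is given in Appendix B.

**Remark 1.** Conditions (8a)–(8c) are (38a)–(38c) of [13], so the first assertion is [13, Theorem 1]. In particular, $P$ need not be positive definite, the delays need not be commensurate, and $\psi$ need only be continuous. Estimate (9) is additional.

**Remark 2.** The proof uses nothing about $\Omega$ and $\Sigma$ beyond $\dot x=\Omega\vartheta$ and $z=\Sigma\vartheta$. It therefore also proves [13, Theorem 3] on controllers with delays, in which only these two matrices change.

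Separating the terms that contain $\Omega$ gives the second form of (8c) used in [13]:

$$\mathcal N=\mathsf{Sy}(\mathbf P^\top\Pi)+\Phi,\qquad \mathbf P=\begin{bmatrix}\begin{bmatrix}P_1&P_2\end{bmatrix}S&\mathsf O_{n,m}\end{bmatrix},\qquad \Pi=\begin{bmatrix}\Omega&\mathsf O_{n,m}\end{bmatrix}. \tag{10}$$

Here $\Phi$ is $\mathcal N$ with $\Omega$ replaced by zero. The convex condition [13, Theorem 2] follows from (10) by a congruence, carried out in Appendix C.

**Theorem 2.** *With the same data, fix $\alpha_1,\dots,\alpha_\beta\in\mathbb R$. Let $X\in\mathbb S^n$ and $V\in\mathbb R^{p\times n}$, and let $\acute P,\acute Q_i,\acute R_i$ satisfy (8a)–(8b). Form $\acute{\mathbf P},\acute\Pi,\acute\Phi$ as in (10) from these matrices and*

$$\begin{bmatrix}\acute\Omega\\ \acute\Sigma\end{bmatrix}=\begin{bmatrix}\mathbf A\\ \mathbf C\end{bmatrix}\big[(I_\beta\otimes X)\oplus I_q\big]+\begin{bmatrix}\mathbf B_1\\ \mathbf B_2\end{bmatrix}\big[(I_\beta\otimes V)\oplus\mathsf O_q\big].$$

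*If*

$$\mathsf{Sy}\Big(\mathsf{col}(I_n,\alpha_1I_n,\dots,\alpha_\beta I_n,\mathsf O_{q+m,n})\begin{bmatrix}-X&\acute\Pi\end{bmatrix}\Big)+\begin{bmatrix}\mathsf O_n&\acute{\mathbf P}\\ *&\acute\Phi\end{bmatrix}\prec0, \tag{11}$$

*then $X\succ0$, and the CLS (4) with $K=VX^{-1}$ is dissipative and has an exponentially stable origin.*

## 5. Comparison with the Original Proof

Both proofs use the KF (7) and differentiate it. The remaining steps compare as follows.

| Step | Proof in [13] | Present proof |
|---|---|---|
| Lower bound on $\mathsf v$ | Imported integral inequality | Identity (B.1) |
| Upper bound on $\mathsf v$ | Separate chain of estimates using that inequality | The same identity |
| Dissipativity | That inequality again, then a Schur complement | Identity (B.4) |
| Exponential stability | Imported Krasovskiĭ theorem for Carathéodory solutions | Integration of $\dot{\mathsf v}\le-\mathsf v/c$ |

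The main saving is in the last row. The residual that the integral inequality discards is the term needed to dominate $\mathsf v$, so keeping it makes the stability theorem unnecessary.

**Remark 3.** The calculation in [13, (C.3b)] differentiates $x(t+\tau)$ under the integral. If $\psi$ is merely continuous, this needs further justification for $t<t_0+r$. Lemma 2 below gives the same formula for all $t\ge t_0$ without differentiating the history.

## 6. Conclusion and Remarks

The dissipative state feedback theorem of [13] follows from two orthogonal splittings of the state history. Splitting along $\bar f_i$ shows that the KF is equivalent to the energy. Splitting along $\mathsf{col}(\bar h_i,\bar\varepsilon_i)$ shows that the dissipation dominates the energy. The synthesis conditions are unchanged, so every feasible solution of (8) also carries the decay estimate (9). We do not claim that this rate is sharp.

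## Appendix A. Two Elementary Identities

**Lemma 1** (Pythagoras). *Let $b=\mathsf{col}(b_1,\dots,b_l)$ be orthonormal on an interval $\mathcal I$, and let $y\in\mathcal L^2(\mathcal I;\mathbb R^n)$. Put $a_j=\int_{\mathcal I}b_jy$ and $a=\mathsf{col}(a_1,\dots,a_l)=\int_{\mathcal I}b\otimes y$. Call $y^\perp=y-\sum_jb_ja_j$ the residual of $y$ with respect to $b$. Then, for every $Z\in\mathbb S^n$,*

$$\int_{\mathcal I}y^\top Zy=a^\top(I_l\otimes Z)a+\int_{\mathcal I}(y^\perp)^\top Zy^\perp .$$

*Proof.* Substitute $y=\sum_jb_ja_j+y^\perp$ and expand. The mixed terms vanish because $\int b_jy^\perp=a_j-a_j=0$. Orthonormality reduces the double sum to $\sum_ja_j^\top Za_j$. ∎

**Lemma 2.** *Let $k\in\mathcal W^{1,2}([\tau_0,\tau_1];\mathbb R)$, and let $y$ be continuous on $[t_0+\tau_0,\infty)$. Then $t\mapsto\int_{\tau_0}^{\tau_1}k(\tau)y(t+\tau)\,\mathrm d\tau$ is continuously differentiable on $[t_0,\infty)$, with derivative*

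$$k(\tau_1)y(t+\tau_1)-k(\tau_0)y(t+\tau_0)-\int_{\tau_0}^{\tau_1}k'(\tau)y(t+\tau)\,\mathrm d\tau .$$

*Proof.* Let $Y$ be a primitive of $y$. Integration by parts shows that the integral equals the displayed expression with $Y$ in place of $y$. Since $Y$ is continuously differentiable and $k'$ is integrable, that expression can be differentiated in $t$ term by term, and the derivative is continuous. ∎

## Appendix B. Proof of Theorem 1

### Part I: The functional

Let $\psi\in\mathcal C(\mathcal J;\mathbb R^n)$. On each $\mathcal I_i$, let $\sigma$ be the residual of $\psi$ with respect to $\bar f_i$. Lemma 1, with $Z=Q_i$ and with $Z=I_n$, gives

$$\begin{aligned}\mathsf v(\psi)&=\eta^\top\mathcal P\eta+\sum_i\int_{\mathcal I_i}\sigma^\top Q_i\sigma+\sum_i\int_{\mathcal I_i}(\tau+r_i)\,\psi^\top R_i\psi,\\ E(\psi)&=\|\eta\|^2+\|\sigma\|_2^2 .\end{aligned} \tag{B.1}$$

The sum of the first two terms of $\mathsf v$ lies between $\underline\lambda E$ and $\overline\lambda E$. The third lies between $0$ and $r\overline\lambda E$. Hence

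$$\underline\lambda E\le\mathsf v\le(1+r)\overline\lambda E. \tag{B.2}$$

Since $E(\psi)\le(1+r)\|\psi\|_\infty^2$, the functional $\mathsf v$ is a nonnegative bounded quadratic form on $\mathcal C(\mathcal J;\mathbb R^n)$. In particular it is continuously differentiable.

### Part II: The derivative

Fix a solution, and evaluate $\eta$ and $\mathsf v$ at $x_t$. Lemma 2, applied to the entries of $\bar f_i$, and (2) give

$$\mathfrak z_i=(U_i\otimes I_n)\xi_i,\qquad \dot{\mathfrak z}_i=\bar f_i(-r_{i-1})\otimes x(t-r_{i-1})-\bar f_i(-r_i)\otimes x(t-r_i)-(\bar M_i\otimes I_n)\xi_i .$$

By (4), (6a) and (6b), this says that $\eta=S\vartheta$ and $\dot\eta=\mathsf{col}(\Omega,\widehat M)\vartheta$ almost everywhere.

Next apply Lemma 2 with $(k,y)=(1,\,x^\top Q_ix)$ and $(k,y)=(\tau+r_i,\,x^\top R_ix)$. It follows that $t\mapsto\mathsf v(x_t)$ is locally absolutely continuous and that, almost everywhere,

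$$\begin{aligned}\dot{\mathsf v}=2\eta^\top P\dot\eta+\sum_i\Big[&x^\top(t-r_{i-1})\big(Q_i+(r_i-r_{i-1})R_i\big)x(t-r_{i-1})\\ &-x^\top(t-r_i)Q_ix(t-r_i)-\int_{\mathcal I_i}x_t^\top R_ix_t\Big].\end{aligned}$$

On each $\mathcal I_i$, let $\rho$ be the residual of $x_t$ with respect to $\mathsf{col}(\bar h_i,\bar\varepsilon_i)$. By Lemma 1,

$$\int_{\mathcal I_i}x_t^\top Zx_t=\xi_i^\top(I_{\varkappa_i}\otimes Z)\xi_i+e_i^\top(I_{\mu_i}\otimes Z)e_i+\int_{\mathcal I_i}\rho^\top Z\rho . \tag{B.3}$$

Insert (B.3) with $Z=R_i$, and use first (6c) and then (6d):

$$\begin{aligned}\dot{\mathsf v}+\sum_i\int_{\mathcal I_i}\rho^\top R_i\rho&=2\eta^\top P\dot\eta+\vartheta^\top\Xi\vartheta+w^\top J_3w\\ &=\vartheta^\top\Psi\vartheta+2z^\top J_2w+w^\top J_3w .\end{aligned}$$

Put $\zeta=\mathsf{col}(\vartheta,-J_1^{-1}\widetilde Jz)$. Since $z=\Sigma\vartheta$, we have $\zeta^\top\mathcal N\zeta=\vartheta^\top\Psi\vartheta-z^\top\widetilde J^\top J_1^{-1}\widetilde Jz$. Subtracting (5) therefore gives

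$$\boxed{\ \dot{\mathsf v}-\mathsf s(z,w)=\zeta^\top\mathcal N\zeta-\sum_i\int_{\mathcal I_i}\rho^\top R_i\rho\ } \tag{B.4}$$

### Part III: The conclusions

The vector $\zeta$ contains $x(t)$ and all $\xi_i,e_i$. So (B.3) with $Z=I_n$ gives $\|\zeta\|^2+\|\rho\|_2^2\ge E(x_t)$. By (B.4) and (B.2),

$$\dot{\mathsf v}-\mathsf s(z,w)\le-\underline\lambda E(x_t)\le-\mathsf v/c\le0$$

almost everywhere. This proves dissipativity.

If $w\equiv0$, then $\mathsf s(z,0)\le0$ because $J_1\prec0$. The locally absolutely continuous function $\mathrm e^{t/c}\mathsf v(x_t)$ is then nonincreasing, and (B.2) gives (9). In particular,

$$\|x(t)\|^2\le(1+r)\,c\,\mathrm e^{-(t-t_0)/c}\|\psi\|_\infty^2 .$$

This bound also holds for $t\in[t_0-r,t_0]$, since $c\ge1$. Taking the supremum over $[t-r,t]$ costs only the factor $\mathrm e^{r/c}$, which proves exponential stability. ∎

## Appendix C. Proof of Theorem 2

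The leading $n\times n$ block of (11) is $-2X$, so $X\succ0$. As in [13], put $W=X^{-1}$ and

$$K=VW,\qquad P=(I_{1+d}\otimes W)\acute P(I_{1+d}\otimes W),\qquad Q_i=W\acute Q_iW,\qquad R_i=W\acute R_iW.$$

Then (8a) and (8b) hold by congruence.

Let $G_0=(I_\beta\otimes W)\oplus I_q$ and $G=G_0\oplus I_m$. By definition, $\acute\Omega G_0=\Omega$ and $\acute\Sigma G_0=\Sigma$. Both $S$ and $\widehat M$ consist of a matrix $F\otimes I_n$ followed by $q$ zero columns, so

$$SG_0=(I_{1+d}\otimes W)S,\qquad \widehat MG_0=(I_d\otimes W)\widehat M .$$

With (6c), (6d) and (10), these relations give

$$\acute\Pi G=\Pi,\qquad W\acute{\mathbf P}G=\mathbf P,\qquad G\acute\Phi G=\Phi .$$

The matrix $H=\mathsf{col}(W\Pi,G)$ has full column rank, and $\begin{bmatrix}-X&\acute\Pi\end{bmatrix}H=\mathsf O$. Multiplying (11) by $H^\top$ on the left and $H$ on the right therefore leaves

$$\mathsf{Sy}(\mathbf P^\top\Pi)+\Phi\prec0 .$$

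This is (8c), and Theorem 1 applies. The last multiplication is the elementary direction of the Projection Lemma invoked in [13]; its converse is not needed. ∎
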